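# Privacy-preserving Stacking across Organizations: A Leap Exponent for Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the features of each record are spread over several organizations, stacking lets each organization train a low-level model and share only noisy predictions. We ask how many samples this needs, and whether another private protocol can do better. We consider a fixed number of organizations holding independent standard Gaussian feature blocks of dimension $d$. The label follows a known, arbitrary function $G$ of the votes of unknown linear models, one per block. Let $L$ be the leap complexity of $G$. At constant accuracy and privacy budget, we show that multi-level stacking learns the whole model with pure differential privacy from $\tilde O(d^{\max(1,L-1)})$ samples. Our main result is a lower bound that matches this up to logarithmic factors. It holds for every protocol whose transcript is purely differentially private and has polynomially many messages, with no limit on message length, computation or reuse of records. It extends to approximate privacy with quasi-polynomially small $\delta$. In contrast, $O(d)$ samples suffice when the data are partitioned by samples.

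## 1 Introduction

Hospitals, insurers and laboratories often hold different measurements of the same people, and privacy rules keep them from pooling these measurements. Differential privacy [Dwork et al., 2006] specifies what they may safely exchange. Stacking [Wolpert, 1992] fits this situation well: each organization trains a low-level model on its own features, and a high-level model combines the predictions.

Yao et al. [2019] introduced privacy-preserving stacking and compared sample partitioning (SP) with feature partitioning (FP). They analyzed the low-level models and left a guarantee for the whole ensemble open. They also observed that FP can lose information carried jointly by several feature groups. When the groups belong to different organizations, this raises a basic question. *Is the loss a weakness of stacking, or must every private protocol pay for it?*

We answer this question for Gaussian features and every known high-level rule $G$ on a fixed number $K$ of low-level votes. The answer is governed by the *leap* $L$ of $G$ [Abbe et al., 2023]. Informally, $L$ is the largest number of organizations that must find their models simultaneously.

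- A multi-level form of stacking learns the whole model with pure differential privacy from $\tilde O(d^{\max(1,L-1)})$ samples, at constant accuracy and privacy budget (Theorems 2 and 3).
- No protocol with a purely private transcript of polynomially many messages does better, apart from logarithmic factors (Theorem 4). The same holds for approximate privacy with quasi-polynomially small $\delta$.
- The dependence on the budget $\epsilon\le1$ is also tight when $G$ has degree $L\ge2$. For example, the parity of $K\ge2$ halfspaces takes $\tilde\Theta((d/\epsilon^2)^{K-1})$ samples under FP, against $O(d/\epsilon)$ under SP.

The exponent $\max(1,L-1)$ first appeared in the study of online stochastic gradient descent. Here it is an information-theoretic limit, although each organization has unbounded computation and sees its own features of all records at once.

The lower bound has to overcome two difficulties. An organization can answer aggregate questions about its data very accurately, so arguments from local privacy do not apply. Moreover, any small amount learned about the models can be used to sharpen later messages. We handle the first difficulty by adding messages that keep posterior covariances bounded. We handle the second by making an organization quit, privately, once it has learned too much.

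**Notation.** Vectors are in lowercase boldface, and $[K]=\{1,\dots,K\}$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm. For a function of the features, $\|\cdot\|$ is the Gaussian $L^2$ norm. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(d/\epsilon)$. Throughout, $0<\epsilon\le1$.

## 2 Related Works

### 2.1 Differential Privacy

**Definition 1** ([Dwork et al., 2006; Dwork and Roth, 2014]). A mechanism $M$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[M(\mathcal D)\in E]\le e^\epsilon\Pr[M(\mathcal D')\in E]+\delta$$
for every event $E$ and all data sets $\mathcal D,\mathcal D'$ differing in one record. The case $\delta=0$ is called pure, or $\epsilon$-differential privacy.

We use composition, randomized response, the Laplace and exponential mechanisms, and the sparse vector technique. All are described by Dwork and Roth [2014].

### 2.2 Privacy-preserving Stacking

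The method of Yao et al. [2019] trains private logistic regressions on separate parts of the data and combines them with another one. There, one curator holds all the data and chooses the partition. Here the partition is imposed by ownership, and nobody sees a complete record.

Without privacy, Kearns et al. [2025] studied agents that see different features and pass on their predictions. They showed that the depth of the network controls how well information is combined.

### 2.3 Multi-Party Data Learning

McGregor et al. [2010] showed that two parties privately estimating an inner product of $n$ bits must incur error about $\sqrt n$. Haitner et al. [2022] showed that overcoming this with computational privacy requires key agreement. We borrow from McGregor et al. the idea of studying how predictable one input bit is, given the transcript and the other bits.

The closest statistical result is by Auddy, Cai and Chakraborty [2026]. For linear regression with two servers of comparable dimensions and budgets, they obtain the rate $d/(n\epsilon^2)$ up to logarithms. Their lower bound covers protocols that use each block of records once, with two messages per block. We treat nonlinear models, any fixed number of parties, and arbitrary reuse of records. We know of no earlier tight bound in this setting.

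### 2.4 Leap Complexity

Write $G:\{\pm1\}^K\to[-1,1]$ as a multilinear polynomial,
$$G(\mathbf s)=\sum_{S\subseteq[K]}G_S\prod_{k\in S}s_k .$$
We assume that $G$ depends on every coordinate, and we denote its degree by $D$.

**Definition 2** ([Abbe et al., 2023]). The leap of $G$ is
$$L=\max_{T\subsetneq[K]}\ \min\{|S\setminus T|:\ G_S\ne0,\ S\not\subseteq T\}.$$

Equivalently, $L$ is the least number for which the monomials can be ordered so that each brings at most $L$ new variables. Building on Ben Arous et al. [2021], Abbe et al. conjectured that online gradient descent on neural networks takes $d^{\max(1,L-1)}$ steps up to logarithms, and proved the upper bound for a class of targets. Lower bounds for such models on pooled data are usually proved for restricted algorithms, such as statistical queries or low-degree polynomials [Abbe et al., 2023; Damian et al., 2025].

## 3 Privacy-preserving Ensemble across Organizations

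Fix $K$, $G$, and an odd nondecreasing function $\phi:\mathbb R\to[-1,1]$ that is not identically zero. All three are known. The choice $\phi(a)=\tanh(a/2)$ gives logistic low-level models, and $\phi=\operatorname{sign}$ gives halfspaces.

A record consists of independent blocks $\mathbf x_1,\dots,\mathbf x_K\sim N(0,I_d)$ and a label $y\in\{\pm1\}$ with
$$\mathbb E[y\mid\mathbf x]=f_\theta(\mathbf x):=G\big(\phi(\boldsymbol\theta_1^\top\mathbf x_1),\dots,\phi(\boldsymbol\theta_K^\top\mathbf x_K)\big).\tag{1}$$
The $\boldsymbol\theta_k$ are unknown unit vectors. Equivalently, the blocks cast independent hidden *votes* $s_k\in\{\pm1\}$ with means $\phi(\boldsymbol\theta_k^\top\mathbf x_k)$, and $y$ is drawn with mean $G(\mathbf s)$.

The data set has $n$ independent records. A learner is *$\alpha$-accurate* if, for every $\theta$, its output $h$ satisfies $\|h-f_\theta\|^2\le\alpha$ with probability at least $3/4$.

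### 3.1 Learning with Sample Partitioning (SP)

Under SP, some organization holds at least $n/K$ complete records. It can run the generic private learner of Kasiviswanathan et al. [2011], which gives a standard baseline.

**Proposition 1.** For fixed $\alpha>0$, there is an $\epsilon$-differentially private, $\alpha$-accurate learner under SP with $n=O(d/\epsilon)$.

### 3.2 Stacking with Feature Partitioning (FP)

Under FP, organization $k$ holds block $\mathbf x_{k,i}$ of every record $i$, together with the labels. The organizations communicate on a public board.

A *protocol with $r$ messages* has at most $r$ turns. In each turn, the board determines a speaker. The speaker posts a finite string of any length, computed from its data, its private randomness and the board. The output is a function of the final transcript $\tau$. The protocol is private if $\tau$ satisfies Definition 1. This model has no trusted party, secret channels or cryptographic assumptions.

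Training the low-level models separately is not enough. If $G_{\{k\}}=0$, then $y$ is independent of $\mathbf x_k$. We therefore train each model on labels modified by noisy predictions from the previous level. This is a private form of tensor power iteration [Richard and Montanari, 2014]. Set
$$\lambda=\log(d/\epsilon),\qquad m=\left\lceil\lambda^6\,\frac{d^{\max(1,L-1)}}{\epsilon^{\max(1,2D-2)}}\right\rceil .$$

**Algorithm 1** Relabeling for a set $S$ and a receiver $k\in S$.

1. Take a fresh batch of $m$ records.
2. Each $j\in S\setminus\{k\}$ posts independent bits $b_{j,i}\in\{\pm1\}$ with means $\frac{\epsilon}{4K}\operatorname{sign}(\mathbf w_j^\top\mathbf x_{j,i})$, where $\mathbf w_j$ is its current model.
3. Organization $k$ privately sets $z_i=y_i\prod_{j\in S\setminus\{k\}}b_{j,i}$.

**Algorithm 2** Multi-level private stacking with FP.

1. Post independent uniformly random unit vectors $\mathbf w_1,\dots,\mathbf w_K$, and set $T=\emptyset$.
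2. Choose $S$ with $G_S\neq0$ and $1\le|S\setminus T|\le L$.
3. Build $\lceil\log_2d\rceil$ levels. At each level, every $k\in S\setminus T$ runs Algorithm 1 for $(S,k)$ and posts a unit vector drawn with density proportional to
$$\exp\Big(\frac{\epsilon}{4K\lambda^2}\sum_i\operatorname{clip}(z_i\mathbf w^\top\mathbf x_{k,i})\Big),\tag{2}$$
where $\operatorname{clip}$ truncates to $[-\lambda^2,\lambda^2]$. These vectors replace the $\mathbf w_k$ at the end of the level.
4. Replace $T$ by $T\cup S$. If $T\neq[K]$, return to step 2.
5. For each nonempty $S$ with $G_S\ne0$, pick $k\in S$ and run Algorithm 1. Organization $k$ posts the sign $e_S$ of $\sum_iz_i\operatorname{sign}(\mathbf w_k^\top\mathbf x_{k,i})+\operatorname{Lap}(2K/\epsilon)$.
6. Return $h(\mathbf x)=G_\emptyset+\sum_{S\ne\emptyset}e_S|G_S|\prod_{k\in S}\phi(\mathbf w_k^\top\mathbf x_k)$.

Posted vectors are rounded to a fixed finite $1/d$-net of the sphere.

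**1). Privacy Guarantee.**

**Theorem 2.** The transcript of Algorithm 2 is $\epsilon$-differentially private, for arbitrary data.

**2). Learning Performance Guarantee.** The next theorem covers the whole ensemble.

**Theorem 3.** Fix $\alpha>0$, and let $d$ be sufficiently large. Under model (1), Algorithm 2 is $\alpha$-accurate. It uses $O(\log d)$ messages and
$$n=O\!\left(\frac{d^{\max(1,L-1)}}{\epsilon^{\max(1,2D-2)}}\log^7\frac d\epsilon\right)$$
records.

**Remark 1.** Theorem 3 concerns sample size. We make no claim about the time needed to sample from (2).

**3). Lower Bound.** Our main theorem shows that no other protocol in this model with polynomially many messages improves the exponent of $d$.

**Theorem 4.** There are $\alpha_0,c,C>0$, depending only on $G$ and $\phi$, with the following property. Let $d\ge C$, $\alpha\le\alpha_0$ and $\delta\le\exp(-C\log^6(dr/\epsilon))$. Under model (1), every $\alpha$-accurate, $(\epsilon,\delta)$-differentially private FP protocol with $r$ messages needs
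$$n\ \ge\ c\,\max\left\{d,\ \frac{(d/\epsilon^2)^{L-1}}{\log^C(dr/\epsilon)}\right\}.$$
This holds even if the labels are public.

**Corollary 5.** Fix $\alpha\le\alpha_0$, and consider $\epsilon$-differentially private FP protocols with polynomially many messages. For constant $\epsilon$, the sample complexity of model (1) is $\tilde\Theta(d^{\max(1,L-1)})$. If $D=L\ge2$, it is $\tilde\Theta((d/\epsilon^2)^{L-1})$ for all $\epsilon\le1$.

Theorem 4 rests on a statement about *bit protocols*, in which each of at most $K$ parties holds a vector $\mathbf s_k\in\{\pm1\}^n$. Let $Q$ be the uniform law on all the bits. Define
$$a_{k,i}^\tau=\big|\mathbb E_Q[s_{k,i}\mid\tau,\mathbf s_{k,-i}]\big|,$$
where $\mathbf s_{k,-i}$ omits bit $i$.

**Theorem 6.** Let $2\le L\le K$. Let $P=\prod_iP_i$, where $P_i$ is a law on the bits of record $i$ under which any $L-1$ bits are uniform. There are $C_0,C$, depending only on $K$, such that the following holds. For a bit protocol with $r$ messages, put
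$$\Lambda=C_0\log(2nr),\qquad \kappa=\max_{k,i}\|a_{k,i}^\tau\|_{\Lambda^5},$$
with the norm taken under $Q$. Then the laws of the transcript satisfy
$$\operatorname{TV}(P_\tau,Q_\tau)\le\tfrac1{10}+\Lambda^C\sqrt n\,\kappa^{L-1}.$$

**Remark 2.** The quantity $\kappa$ is computed under $Q$ alone. Under $Q$, an organization learns nothing about its direction $\boldsymbol\theta_k$, so it cannot aim its privacy budget at its votes. This gives $\kappa\approx\epsilon/\sqrt d$. Theorem 6 shows that feedback under $P$ cannot exploit such a small leak until $n\approx\kappa^{-2(L-1)}$.

### 3.3 Application to Particular High-Level Models

The table lists consequences of Proposition 1 and Corollary 5 for $K\ge2$ and constant $\epsilon$.

| High-level rule on the votes | Leap | FP | SP |
|---|---|---|---|
| Logistic, with nonzero weights | $1$ | $\tilde\Theta(d)$ | $O(d)$ |
| $(s_1+s_1s_2+\dots+s_1\cdots s_K)/K$ | $1$ | $\tilde\Theta(d)$ | $O(d)$ |
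| All votes agree | $2$ | $\tilde\Theta(d)$ | $O(d)$ |
| $(s_1s_2s_3+s_1\cdots s_6)/2$, with $K=6$ | $3$ | $\tilde\Theta(d^2)$ | $O(d)$ |
| Parity $s_1\cdots s_K$ | $K$ | $\tilde\Theta(d^{K-1})$ | $O(d)$ |

The second and last rows both contain an interaction among all $K$ organizations. In the second row, the lower-order terms let the organizations find their models one at a time, so this interaction costs no extra power of $d$.

## 4 Conclusion

For stacked models on Gaussian features, we determined the exponent of $d$ in the sample complexity of private learning under feature partitioning. Multi-level stacking attains it, and no protocol with a private transcript of polynomially many messages improves on it. Three questions remain open: the exact dependence on $\epsilon$ for general $G$, the removal of $\log r$ from Theorem 4, and the case of correlated feature blocks.

## A Proof

**Notation.** Constants $c,C$ may change from line to line. They depend only on $G$ and $\phi$, and in A.1 and A.3 also on $\alpha$. In A.4 they depend only on $K$, and not on $C_0$. We use two standard inequalities.

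- *Burkholder's inequality* [Burkholder, 1988]. Let $M$ be a martingale started at zero, let $[M]$ be the sum of its squared increments, and let $p\ge2$. Then the $L^p$ norms of its final value and of $[M]^{1/2}$ are within a factor $p$ of each other.
- *Concentration on the sphere* [Vershynin, 2018]. A mean-zero $1$-Lipschitz function of a uniform unit vector in $\mathbb R^d$ has $L^p$ norm at most $C\sqrt{p/d}$, for $p\ge1$.

### A.1 Proposition 1

**Lemma 7.** For unit vectors $\boldsymbol\theta,\boldsymbol\theta'$ and $\mathbf x\sim N(0,I_d)$,
$$\mathbb E|\phi(\boldsymbol\theta^\top\mathbf x)-\phi(\boldsymbol\theta'^\top\mathbf x)|\le C\|\boldsymbol\theta-\boldsymbol\theta'\|.$$
Consequently, $\|f_\theta-f_{\theta'}\|^2\le C\max_k\|\boldsymbol\theta_k-\boldsymbol\theta_k'\|$.

*Proof.* We may assume $\|\boldsymbol\theta-\boldsymbol\theta'\|\le1$. The two projections are $U+V$ and $U-V$, where $U,V$ are independent Gaussians, $\operatorname{Var}U\ge3/4$ and $\operatorname{Var}V=\|\boldsymbol\theta-\boldsymbol\theta'\|^2/4$. A threshold $b$ separates them with probability at most $\Pr[|U-b|\le|V|]\le C\|\boldsymbol\theta-\boldsymbol\theta'\|$. Integrating over the level sets of $\phi$ gives the first claim. The second follows because $G$ is bounded and Lipschitz on $[-1,1]^K$. ∎

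Take a $c\alpha$-net of the parameters, of size $e^{O(d)}$, and run the exponential mechanism with the empirical squared loss. By Lemma 7, Hoeffding's inequality and the utility bound of the mechanism, $O(d/\epsilon)$ records give excess squared loss at most $\alpha$ with probability at least $3/4$. The excess squared loss of $h$ is $\|h-f_\theta\|^2$. ∎

### A.2 Theorem 2

Each record belongs to one batch, and each batch is used in at most $K$ messages. Given the earlier messages, each of these is $\epsilon/K$-differentially private:

- Randomized response has likelihood ratio at most $\frac{1+\epsilon/4K}{1-\epsilon/4K}\le e^{\epsilon/K}$.
- Changing one record changes the exponent in (2) by at most $\epsilon/2K$.
- The sum in step 5 has sensitivity $2$.

Adaptive composition finishes the proof. ∎

### A.3 Theorem 3

Fix a small constant $\eta\in(0,0.1)$. Here "with high probability" means with probability $1-O(1/d)$. Note that $\log m\le C\lambda$, and that $\lambda$ exceeds any given constant when $d$ is large. We first analyze one update.

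**Lemma 8.** Let $(\mathbf x_i,z_i)_{i\le m}$ be i.i.d., with $\mathbf x_i\sim N(0,I_d)$ and $z_i\in\{\pm1\}$. Suppose that the law of $z_i$ given $\mathbf x_i$ depends only on $\boldsymbol\theta^\top\mathbf x_i$. Put $\mu=\mathbb E[z_i\boldsymbol\theta^\top\mathbf x_i]$ and $R=|\mu|\sqrt{m/d}$. Assume
$$|\mu|\sqrt m\ge\lambda,\qquad \max(\sqrt{md},\,m|\mu|)\ge\lambda^3d/\epsilon.$$
Then, with high probability, the rounded draw $\mathbf w$ from (2) satisfies
$$|\mathbf w^\top\boldsymbol\theta|\ge\frac{(1-\eta)R}{\sqrt{R^2+16}}-C\sqrt{\lambda/d}.$$

*Proof.* Let $\mathbf v=\sum_iz_i\mathbf x_i$ and $\hat{\mathbf v}=\mathbf v/\|\mathbf v\|$. With high probability, $|\mathbf v^\top\boldsymbol\theta-m\mu|\le C\sqrt{m\lambda}\le m|\mu|/2$. The part of $\mathbf v$ orthogonal to $\boldsymbol\theta$ is exactly $N(0,mI_{d-1})$, so its norm lies in $[\sqrt{md}/2,2\sqrt{md}]$ with high probability. Hence
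$$|\hat{\mathbf v}^\top\boldsymbol\theta|\ge R/\sqrt{R^2+16},\qquad\|\mathbf v\|\ge\lambda^3d/(2\epsilon).$$

First consider (2) without clipping. The density is then proportional to $\exp(\beta\,\mathbf w^\top\hat{\mathbf v})$ with $\beta\ge\lambda d/(8K)$. The cap $\{\mathbf w^\top\hat{\mathbf v}\ge1-\eta/2\}$ has uniform measure at least $(c\eta)^d$. Therefore
$$\Pr[\mathbf w^\top\hat{\mathbf v}<1-\eta]\le e^{-\beta\eta/2}(c\eta)^{-d}\le1/d.$$
The component of $\mathbf w$ orthogonal to $\hat{\mathbf v}$ has a uniform direction. With high probability, its inner products with $\boldsymbol\theta$ and with all $\mathbf x_i/\|\mathbf x_i\|$ are at most $C\sqrt{\lambda/d}$ in absolute value. This proves the bound for the unclipped law. Rounding adds at most $1/d$.

Given the data, the clipped and unclipped densities are proportional on the set $\{\mathbf w:\max_i|\mathbf w^\top\mathbf x_i|\le\lambda^2\}$. Their total variation distance is thus at most the sum of the masses they put outside this set. It remains to show that both masses are $O(1/d)$ on average.

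For the unclipped law, note that $\mathbf v-z_i\mathbf x_i$ is independent of $\mathbf x_i$. So, with high probability, all $i$ satisfy $\|\mathbf x_i\|^2\le C\lambda d$ and
$$|\mathbf v^\top\mathbf x_i|\le\|\mathbf x_i\|^2+C\sqrt\lambda\,\|\mathbf v-z_i\mathbf x_i\|\le C\sqrt\lambda\,\|\mathbf v\|.$$
Together with the bound on the orthogonal component, this gives $|\mathbf w^\top\mathbf x_i|\le C\lambda\le\lambda^2$.

For the clipped law, deleting record $i$ changes the density by a factor of at most $e$. After the deletion, $\mathbf w^\top\mathbf x_i$ is standard normal. So clipping occurs with probability at most $2em\,e^{-\lambda^4/2}\le1/d$. ∎

We now prove the theorem. For unit vectors with $\mathbf w^\top\boldsymbol\theta=\rho$, let
$$\chi(\rho)=\mathbb E[\phi(\boldsymbol\theta^\top\mathbf x)\operatorname{sign}(\mathbf w^\top\mathbf x)].$$
This function is odd. Let $g$ be standard normal, with distribution function $\Phi$. For $0\le\rho\le1$, concavity of $\Phi$ on $[0,\infty)$ gives
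$$\chi(\rho)\ge\mathbb E\big[|\phi(g)|\,(2\Phi(\rho|g|)-1)\big]\ge c\rho.$$
In an update for $(S,k)$, independence and oddness remove every monomial of $G$ except $S$. Thus
$$\mu=G_S\,\mathbb E[g\phi(g)]\prod_{j\in S\setminus\{k\}}\frac{\epsilon}{4K}\,\chi(\mathbf w_j^\top\boldsymbol\theta_j).$$

Call $|\mathbf w_j^\top\boldsymbol\theta_j|$ the overlap of $j$. With probability $0.99$, all initial overlaps are at least $c/\sqrt d$. Suppose that the overlaps in $T$ are at least $1/2$, and that those in $S\setminus T$ are at least $\rho\ge c/\sqrt d$. With $\ell=|S\setminus T|\le L$, we obtain
$$|\mu|\ge c\,\epsilon^{D-1}\rho^{\ell-1},\qquad R\ge c\lambda^3\rho^{\ell-1}d^{\max(0,L-2)/2}\ge c\lambda^3\rho.$$
The first assumption of Lemma 8 holds because $|\mu|\sqrt m=R\sqrt d\ge c\lambda^3$. The second holds through $\sqrt{md}$ if $D\ge2$, and through $m|\mu|$ if $D=1$.

The new overlaps are therefore at least $\min(2\rho,1/2)$. Once $\rho\ge1/2$, they are at least $1-2\eta$. So $\lceil\log_2d\rceil$ levels suffice for each $S$. A union bound over the $O(\log d)$ updates gives signs $\sigma_k$ with $\|\sigma_k\mathbf w_k-\boldsymbol\theta_k\|\le2\sqrt\eta$ for all $k$.

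In step 5, each summand has mean
$$G_S\,(\epsilon/4K)^{|S|-1}\prod_{j\in S}\chi(\mathbf w_j^\top\boldsymbol\theta_j),$$
of magnitude at least $c\epsilon^{D-1}$. We have $m\epsilon^{D-1}\ge\sqrt d\max(\sqrt m,1/\epsilon)$. By Chebyshev's inequality, $e_S|G_S|=G_S\prod_{j\in S}\sigma_j$ with high probability. Then $h$ is model (1) with parameters $\sigma_k\mathbf w_k$. Lemma 7 gives $\|h-f_\theta\|^2\le C\sqrt\eta$, with $C$ independent of $\eta$, and we choose $\eta$ to make this at most $\alpha$. The algorithm uses $O(\log d)$ batches. ∎

### A.4 Theorem 6

A bit protocol reaches a partial transcript $v$ with probability $\prod_kF_k^v(\mathbf s_k)$, where $F_k^v$ changes only when $k$ speaks. In particular, independent inputs stay independent given $v$. We may assume that the speaker draws its message afresh from its law given $v$ and its input.

For $F\ge0$ on $\{\pm1\}^n$, define
$$\operatorname{bias}_i(F)(\mathbf s)=\frac{|F(\mathbf s)-F(\mathbf s^{\oplus i})|}{F(\mathbf s)+F(\mathbf s^{\oplus i})}=\tanh\left(\frac12\left|\log\frac{F(\mathbf s)}{F(\mathbf s^{\oplus i})}\right|\right).$$
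Here $\oplus i$ flips bit $i$, and the bias is $0$ if both values vanish. The bias does not depend on bit $i$. The bias of a product is at most the sum of the biases. By Bayes' rule, $a_{k,i}^v=\operatorname{bias}_i(F_k^v)(\mathbf s_k)$.

We first prove two lemmas. Throughout, $C_0$ is sufficiently large in terms of $K$.

The first lemma bounds what a transcript reveals about a sum of products. Its proof releases a little extra information in order to control posterior covariances, an idea taken from the measure decompositions of Eldan [2020] and Austin [2020].

**Lemma 9.** Run a bit protocol on uniform inputs. Let $p\ge C_0\log(2n)$, and suppose that $\|a_{k,i}^\tau\|_p\le\beta$ for all $k,i$. For any set $S$ of $\ell\ge2$ parties and any $|c_i|\le1$,
$$\Big\|\mathbb E\Big[\sum_ic_i\prod_{k\in S}s_{k,i}\ \Big|\ \tau\Big]\Big\|_2\le p^C\sqrt n\,\beta^{\ell-1}.$$

*Proof.* The left side is at most $\sqrt n$, so we may assume $0<\beta\le1/2$.

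*Step 1: adding probes.* Each $k\in S$ keeps public counters $g_{k,i}$, initially zero. After each of its original messages, it repeats the following for as long as some $\mathbf u$ with $\sum_i|u_i|=1$ satisfies
$$\operatorname{Var}(\mathbf u^\top\mathbf s_k\mid\text{board})>12\sum_ie^{g_{k,i}}u_i^2.\tag{3}$$
It picks such a $\mathbf u$ as a function of the board, posts a $\pm1$ *probe* with mean $\beta\,\mathbf u^\top\mathbf s_k$, and adds $u_i^2$ to each $g_{k,i}$. Original messages ignore the probes. Let $\tau^+$ be the extended transcript.

The variance in (3) is at most $1$, so $12e^{g_{k,i}}u_i^2<1$ for all $i$. A probe therefore raises each $e^{g_{k,i}}$ by at most $2u_i^2e^{g_{k,i}}\le1$. Some $i$ has $u_i^2\ge n^{-2}$, and for this $i$ we have $e^{g_{k,i}}<n^2$. Thus each probe raises $\sum_i\min(e^{g_{k,i}},n^2+1)$ by at least $n^{-2}$. It follows that each party posts at most $n^5$ probes, and that
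$$e^{g_{k,i}}\le(2n)^5,\qquad g_{k,i}\le p.\tag{4}$$

A turn now consists of an original message and the probes that follow it. Initially and after every turn, all $k\in S$ satisfy
$$\operatorname{Cov}(\mathbf s_k\mid\text{board})\preceq12\operatorname{diag}(e^{g_{k,i}}).\tag{5}$$
From now on, $g_{k,i}$ denotes the final value. The counters only increase, so (5) still holds.

*Step 2: the counters are small on average.* By Pinsker's inequality, a probe carries conditional information at least $\frac{\beta^2}2\operatorname{Var}(\mathbf u^\top\mathbf s_k\mid\text{board})$ about $\mathbf s_k$. By (3), this is at least $3\beta^2$ times the increase in $\sum_ie^{g_{k,i}}$. The chain rule gives
$$I(\mathbf s_k;\tau^+)\ge3\beta^2\sum_i\mathbb E(e^{g_{k,i}}-1).$$

The bits of $\mathbf s_k$ are independent, so
$$I(\mathbf s_k;\tau^+)\le\sum_iI(s_{k,i};\tau^+\mid\mathbf s_{k,-i}).$$
To bound one term, generate $\tau$ first and the probes afterwards. The transcript $\tau$ contributes at most $\mathbb E(a_{k,i}^\tau)^2\le\beta^2$. Probes of other parties contribute nothing, by conditional independence. A probe of $k$ contributes at most its $\chi^2$-divergence from the probe with $s_{k,i}$ replaced by $0$, which is at most $2\beta^2u_i^2$. Hence
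$$I(\mathbf s_k;\tau^+)\le n\beta^2+2\beta^2\sum_i\mathbb Eg_{k,i}.$$
Since $g\le e^g-1$, the two bounds imply
$$\sum_i\mathbb Ee^{g_{k,i}}\le2n.\tag{6}$$

*Step 3: the posterior means are small.* Let $U$ be the log-likelihood ratio of the probes of $k$ between $\mathbf s_k$ and $\mathbf s_k^{\oplus i}$. Given the inputs and the past, each increment of $U$ has magnitude at most $4\beta|u_i|$ and mean in $[0,8\beta^2u_i^2]$. By (4) and Burkholder's inequality,
$$\|U\|_p\le8p^{3/2}\beta+8p\beta^2.$$
Subadditivity of the bias gives $|\mathbb E[s_{k,i}\mid\tau^+,\mathbf s_{k,-i}]|\le a_{k,i}^\tau+|U|/2$. By Jensen's inequality,
$$\|\mathbb E[s_{k,i}\mid\tau^+]\|_p\le p^2\beta.\tag{7}$$

*Step 4: summation by parts.* Let $\bar{\mathbf s}_k^{\,l}$ be the posterior mean of $\mathbf s_k$ after turn $l$, and let $\Delta$ denote the increment in a turn. Define
$$X^l=\sum_ic_i\prod_{j\in S}\bar s_{j,i}^{\,l},\qquad\psi_{k,i}^l=c_i\prod_{j\in S\setminus\{k\}}\bar s_{j,i}^{\,l}.$$
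By conditional independence, these are posterior means. They are therefore martingales, and they start at zero. Only the speaker's posterior changes in a turn, so
$$X^{\rm end}=\sum_{k\in S}\sum_l\langle\Delta\bar{\mathbf s}_k^{\,l},\boldsymbol\psi_k^l\rangle=\sum_{k\in S}\sum_l\langle\bar{\mathbf s}_k^{\,\rm end}-\bar{\mathbf s}_k^{\,l-1},\Delta\boldsymbol\psi_k^l\rangle=\sum_{k\in S}\mathbb E[N_k\mid\tau^+],$$
where
$$N_k=\sum_l\langle\mathbf s_k-\bar{\mathbf s}_k^{\,l-1},\Delta\boldsymbol\psi_k^l\rangle.$$

The increment $\Delta\boldsymbol\psi_k^l$ vanishes when $k$ speaks. Otherwise, given the board, it has mean zero and is independent of $\mathbf s_k$. So the terms of $N_k$ are martingale differences with respect to $(\mathbf s_k,\text{board})$. By (5),
$$\mathbb EN_k^2\le12\sum_i\mathbb E\big(e^{g_{k,i}}[\psi_{k,i}]\big).$$
By (7) and the inequalities of Hölder and Burkholder,
$$\|[\psi_{k,i}]\|_{p/2K}\le p^2(p^2\beta)^{2\ell-2}.$$
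By (4) and $e^{g_{k,i}}\ge1$, the norm of $e^{g_{k,i}}$ with the exponent conjugate to $p/2K$ is at most $(2n)^{10K/p}\,\mathbb Ee^{g_{k,i}}\le2\,\mathbb Ee^{g_{k,i}}$. Hölder's inequality and (6) now give
$$\mathbb EN_k^2\le48\,np^2(p^2\beta)^{2\ell-2}.$$
The conditional expectation in the lemma is $\mathbb E[X^{\rm end}\mid\tau]$, and the claim follows. ∎

The second lemma transfers small biases from $Q$ to other input laws. Put $\gamma=1/(100n)$ and $B=2^K/\gamma$. For $t\in[0,1-\gamma]$, let $P^t$ draw each record $i$ independently, from $P_i$ with probability $t$ and uniformly otherwise. The density of each record with respect to the uniform law then lies in $[\gamma,2^K]$.

**Lemma 10.** In the setting of Theorem 6, there is a modified protocol with $r$ messages that follows the original one until a speaker quits, and then stops. It has the following properties.

1. Under $Q$, a quit occurs with probability at most $0.01$.
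2. Under every $P^t$, its final biases satisfy $\|\tilde a_{k,i}\|_\Lambda\le120(\kappa+e^{-\Lambda})$.

*Proof.* Let $\bar P$ be the mixture of the $P^t$ with $t$ uniform on $[0,1-\gamma]$. If $|t-t'|\le1/(nB)$, the densities of $P^t$ and $P^{t'}$ are within a factor $(1+1/n)^n\le e$. Therefore
$$P^t\le enB\,\bar P\le e^\Lambda\bar P.\tag{8}$$

*Step 1: the quitting rule.* We define the modified protocol, with likelihoods $\tilde F_k^v$, by induction on the turn. When $k$ is due to speak at $v$, it computes
$$Y^v(\mathbf s_k)=\log\frac{\mathbb E_{\bar P}\big[\prod_{j\ne k}\tilde F_j^v(\mathbf s_j)\mid\mathbf s_k\big]}{\mathbb E_Q\prod_{j\ne k}\tilde F_j^v(\mathbf s_j)}.$$
This is finite at every reachable $v$, because $\bar P$ has full support. It is the log-likelihood ratio of the view $(v,\mathbf s_k)$ between $\bar P$ and $Q$.

The party then applies the sparse vector technique. Let $A=\Lambda^5$. Party $k$ draws a private $\xi_k$ once, and a fresh private $\zeta$ at each of its turns. All are Laplace variables of scale $\Lambda^2$. The party quits if $Y^v+\zeta\ge A+\xi_k$, and otherwise sends its original message. Thus
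$$\tilde F_k^v=F_k^vZ_k^v,$$
where $Z_k^v(\mathbf s_k)$ is the probability of its sequence of decisions. A quit leaves $F_k^v$ unchanged.

Let $\mathcal N$ be the event that some Laplace variable exceeds $A/4$ in magnitude. Then $\Pr[\mathcal N]\le(r+K)e^{-\Lambda^3/4}$. Outside $\mathcal N$, quitting implies $Y^v\ge A/2$, and continuing implies $Y^v\le2A$. At each turn, $\mathbb E_Qe^{Y^v}\le1$. Hence
$$Q(\text{quit})\le\Pr[\mathcal N]+re^{-A/2}\le0.01.$$

Let $\beta\le1$ be the largest $L^\Lambda(\bar P)$ norm of $\tilde a_{k,i}^v=\operatorname{bias}_i(\tilde F_k^v)(\mathbf s_k)$, over all $k$, $i$ and turns. We bound the biases of the factors $F_k^v$ and $Z_k^v$ separately.

*Step 2: the original factor.* In the original protocol under $Q$, Jensen's inequality gives $\|a_{k,i}^v\|_A\le\kappa$ at every turn. So at each turn, $a_{k,i}^v>e^3\kappa$ has probability at most $e^{-3A}$.

In the modified protocol, $a_{k,i}$ changes only when $k$ continues from some $v$ to a child $v'$. If $Y^v(\mathbf s_k)\le2A$, then the $\bar P$-probability of $(v',\mathbf s_k)$ is at most $e^{2A}$ times its $Q$-probability. That $Q$-probability is no larger than in the original protocol. Thus
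$$\bar P\big(a_{k,i}\text{ ever exceeds }e^3\kappa\big)\le re^{-A}+\Pr[\mathcal N]\le e^{-\Lambda^2}.$$
At every turn, the $L^\Lambda(\bar P)$ norm of $a_{k,i}^v$ is therefore at most $e^3\kappa+e^{-\Lambda}$.

*Step 3: the quitting factor.* Fix $k$, $i$, and a node $v$ where $k$ speaks. Let $\omega$ consist of the mixing parameter $t$ and all bits outside record $i$. Under $\bar P$, the bit $s_{k,i}$ is uniform and independent of $\omega$. Define
$$W_\pm(\omega)=\mathbb E_{\bar P}\Big[\prod_{j\ne k}\tilde F_j^v(\mathbf s_j)\ \Big|\ \omega,\ s_{k,i}=\pm1\Big],\qquad b(\omega)=\sum_{j\ne k}\tilde a_{j,i}^v.$$
Both $W_+$ and $W_-$ average the same product over the other bits of record $i$, with densities in $[\gamma,2^K]$. So they are within a factor $B$ of each other. They also lie between the minimum and the maximum of that product, and subadditivity of $\tanh$ gives
$$|W_+-W_-|\le b\,(W_++W_-).$$
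Averaging over $\omega$ given $\mathbf s_{k,-i}$ yields
$$\operatorname{bias}_i(e^{Y^v})\le\frac{\mathbb E[b\,(W_++W_-)\mid\mathbf s_{k,-i}]}{\mathbb E[W_++W_-\mid\mathbf s_{k,-i}]}.$$
Raise this to the power $\Lambda$ and apply Jensen's inequality. Then replace the weight $W_++W_-$ by $W_{s_{k,i}}$, which loses a factor of at most $B$. The new weight gives the posterior of $\omega$ given $(v,\mathbf s_k)$. Hence
$$\operatorname{bias}_i(e^{Y^v})^\Lambda\le B\,\mathbb E_{\bar P}[b^\Lambda\mid v,\mathbf s_k].\tag{9}$$

The difference $x=|Y^v(\mathbf s_k)-Y^v(\mathbf s_k^{\oplus i})|$ is at most $\log B$. Since $x\le(x+2)\tanh(x/2)$, it is at most $2\Lambda\operatorname{bias}_i(e^{Y^v})$. Let $\Gamma$ be the largest such difference over the turns of $k$ in the run. Summing (9) over the turns gives, under $\bar P$,
$$\|\Gamma\|_\Lambda\le2\Lambda(rB)^{1/\Lambda}K\beta\le2eK\Lambda\beta.$$

Now fix the path of the run. Shift $\xi_k$ up by $\Gamma$, and if $k$ quits, shift its last $\zeta$ up by $2\Gamma$. This maps noise values that produce the given decisions on $\mathbf s_k$ to values that produce them on $\mathbf s_k^{\oplus i}$. The same holds with the two inputs exchanged. The two values of $Z_k^v$ are thus within a factor $e^{3\Gamma/\Lambda^2}$, and
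$$\|\operatorname{bias}_i(Z_k^v)\|_\Lambda\le3eK\beta/\Lambda\le\beta/2.$$

Steps 2 and 3 give $\beta\le e^3\kappa+e^{-\Lambda}+\beta/2$. By (8), passing from $\bar P$ to $P^t$ multiplies $L^\Lambda$ norms by at most $e$. Since $2e^4<120$, the lemma follows. ∎

We now prove the theorem. Run the modified protocol, fix a set $E$ of transcripts, and let $\Psi(t)=P^t(\tau\in E)$. The density of $P_i$ has the form
$$p_i=1+\sum_{|S|\ge L}c_{i,S}\prod_{k\in S}s_{k,i},\qquad|c_{i,S}|\le1.$$
Let $J$ be the set of records that $P^t$ draws from $P_i$. Differentiating the product measure gives
$$\Psi'(t)=\frac1{1-t}\,\mathbb E_{P^t}\Big[\mathbf 1_E\sum_{i\notin J}(p_i-1)\Big].\tag{10}$$

Let $\mathcal G$ consist of $J$ and all bits of the records in $J$. Given $\mathcal G$, we have a bit protocol on the remaining records, with *uniform* inputs. Its likelihoods are restrictions of the $\tilde F_k$, so its biases are the $\tilde a_{k,i}$. Put
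$$\beta_{\mathcal G}=\max_{k,i}\mathbb E[\tilde a_{k,i}^{\,\Lambda}\mid\mathcal G]^{1/\Lambda}\le1.$$
By Lemma 10,
$$\|\beta_{\mathcal G}\|_\Lambda\le120(Kn)^{1/\Lambda}(\kappa+e^{-\Lambda})\le C(\kappa+e^{-\Lambda}).$$
Apply Lemma 9 conditionally on $\mathcal G$, with $p=\Lambda$, to each set $S$ in (10). This gives
$$|\Psi'(t)|\le\frac{\Lambda^C\sqrt n\,(\kappa+e^{-\Lambda})^{L-1}}{1-t}.$$

Integrate over $[0,1-\gamma]$, using $\log(1/\gamma)\le\Lambda$. The modified transcripts under $P^{1-\gamma}$ and $Q$ are then at total variation distance
$$\nu\le\Lambda^C\sqrt n\,\kappa^{L-1}+\Lambda^C\sqrt n\,e^{-\Lambda}\le\Lambda^C\sqrt n\,\kappa^{L-1}+0.01.$$
A quit is visible in the transcript, so its probability under $P^{1-\gamma}$ is at most $\nu+0.01$. The original and modified protocols agree unless someone quits. Finally, $\operatorname{TV}(P,P^{1-\gamma})\le n\gamma=0.01$. Altogether, $\operatorname{TV}(P_\tau,Q_\tau)\le2\nu+0.03$. ∎

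### A.5 Theorem 4

With $g$ standard normal, put
$$I_k=\sum_{S\ni k}G_S^2\,(\mathbb E\phi(g)^2)^{|S|}>0,\qquad\alpha_0=\min_kI_k/5.$$

*The bound $n\ge cd$.* Fix all directions but $\boldsymbol\theta_1$. Let $\boldsymbol\theta_1$ be uniform over $e^{cd}$ unit vectors with pairwise inner products at most $1/2$. The Hermite expansion of the odd function $\phi$ shows that the corresponding low-level models have correlation at most $1/2$. So the targets are at squared distance at least $I_1$ from each other, and an accurate output identifies $\boldsymbol\theta_1$. The features are independent of $\boldsymbol\theta_1$, and the labels carry at most $n$ bits. Fano's inequality gives $n\ge cd$.

For the other bound, we may assume that $L\ge2$ and $n\le(d/\epsilon^2)^K$. Then $\Lambda\le C\log(dr/\epsilon)$. Put $q=\Lambda^5$. The assumption on $\delta$ gives $\delta^{1/q}\le\epsilon/d$.

*Step 1: reduction to votes.* Draw the $\boldsymbol\theta_k$ independently and uniformly. Let $T$ attain the maximum in Definition 2, and let $H=[K]\setminus T$. Let $\Xi$ consist of all labels, together with the directions, features and votes of the organizations in $T$. The votes are uniform whatever the directions are, so $\Xi$ is independent of $\theta_H=(\boldsymbol\theta_k)_{k\in H}$.

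Fix $(\Xi,\theta_H)$. The votes of $H$ are then independent across records. In record $i$, their law $P_i$ is proportional to
$$1+y_iG(\mathbf s_{T,i},\,\cdot\,).$$
By the choice of $T$, this function has no monomial of degree between $1$ and $L-1$. So $P=\prod_iP_i$ satisfies the assumption of Theorem 6.

Given its vote, $\mathbf x_{k,i}$ has density $1+s_{k,i}\phi(\boldsymbol\theta_k^\top\mathbf x)$ with respect to the Gaussian law, independently of everything else. Thus the learning protocol induces a bit protocol among $H$. Each party privately samples its features from its votes and then follows the learning protocol. Messages of $T$ depend only on $\Xi$ and the board, so any party in $H$ can simulate them.

On inputs from $P$, this reproduces the real experiment. On uniform inputs $Q$, the features of $H$ are standard Gaussian and independent of $(\Xi,\theta_H)$. We call this the *null experiment*. In it, $\theta_H$ is independent of the triple consisting of $\Xi$, the features and $\tau$.

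*Step 2: the null biases are small.* Work in the null experiment, and fix $k\in H$ and $i$. Let $\pi$ be the posterior density of $\mathbf x_{k,i}$, with respect to the Gaussian law, given $\tau$, $\Xi$ and all other feature vectors. With those other data fixed,
$$\pi(\mathbf x)=\frac{\Pr[\tau\mid\mathbf x_{k,i}=\mathbf x]}{\mathbb E_{\mathbf x'}\Pr[\tau\mid\mathbf x_{k,i}=\mathbf x']}.$$
Let $\bar\pi$ be the truncation of $\pi$ to $[e^{-\epsilon},e^\epsilon]$, and let $\Delta=\mathbb E_{\mathbf x}|\pi-\bar\pi|$. Privacy gives $\mathbb E\Delta\le2\delta$. Since $\Delta\le2$, we get $\|\Delta\|_q\le2\delta^{1/q}\le2\epsilon/d$.

Condition further on $\theta_H$ and all other votes. The posterior mean of $s_{k,i}$ is then $\mathbb E_{\mathbf x}[\pi(\mathbf x)\phi(\boldsymbol\theta_k^\top\mathbf x)]$. It is within $\Delta$ of
$$\mathbb E_{\mathbf x}\big[(\bar\pi(\mathbf x)-1)\,\phi(\boldsymbol\theta_k^\top\mathbf x)\big].$$
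As a function of $\boldsymbol\theta_k$, this expression is odd. It is $C\epsilon$-Lipschitz by Lemma 7, because $|\bar\pi-1|\le2\epsilon$. The direction $\boldsymbol\theta_k$ is uniform and independent of $\bar\pi$. By concentration on the sphere, the expression has $L^q$ norm at most $C\epsilon\sqrt{q/d}$.

By Jensen's inequality, $\|a_{k,i}^\tau\|_q\le C\epsilon\sqrt{q/d}$, where the norm also averages over $(\Xi,\theta_H)$. The quantity $\kappa=\kappa(\Xi,\theta_H)$ of Theorem 6 therefore satisfies
$$\|\kappa\|_q\le(Kn)^{1/q}\,C\epsilon\sqrt{q/d}\le C\epsilon\sqrt{q/d}.$$

*Step 3: conclusion.* Average Theorem 6 over $(\Xi,\theta_H)$. The laws of $(\theta,\tau)$ in the real and null experiments are at total variation distance at most
$$\tfrac1{10}+\Lambda^C\sqrt n\,\big(\epsilon/\sqrt d\big)^{L-1}.\tag{11}$$

Take any $k\in H$. Replacing $\boldsymbol\theta_k$ by $-\boldsymbol\theta_k$ moves $f_\theta$ by $2\sqrt{I_k}>2\sqrt\alpha$. It leaves the null law of $(\theta,\tau)$ unchanged. So the event $\|h-f_\theta\|^2\le\alpha$ has probability at most $1/2$ in the null experiment. In the real experiment, it has probability at least $3/4$.

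Hence (11) is at least $1/4$, which gives $n\ge c\,(d/\epsilon^2)^{L-1}/\Lambda^{C}$. ∎

Corollary 5 follows by combining Theorems 2, 3 and 4.
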